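# MILP sensitivity analysis for one-parameter changes to the integer columns and the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mixed-integer linear program whose right-hand side and integer columns, including their objective coefficients, depend affinely on one real parameter. The continuous columns are fixed. No bounds on the variables are assumed. We show that the largest interval around the nominal value on which a given solution stays optimal for *almost all* parameter values has algebraic or infinite endpoints. These can be computed exactly in polynomial time with an integer programming oracle. The same holds for *all* parameter values within any given closed range in which no nonzero minor of the coefficient matrix has an irrational root. Both results follow from a polynomial bound on the size of a solution to an integer linear system with one real parameter. Examples based on Pell's equation show that the bounds fail without the condition on the roots, and also if a continuous column may change.

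## 1 Introduction

Sensitivity analysis asks how far the data of a problem can move before a solution ceases to be optimal. For the objective coefficients in *mixed-integer linear programming (MILP)*, Andersen, Boomsma, and Nielsen [2023] obtain the answer from finitely many extreme nondominated points. They leave the right-hand side and the constraint matrix open.

Changes to the matrix raise a new difficulty. If the integer variables have no explicit bounds, the competing solutions can grow without limit as the parameter varies. It is then unclear whether any finite computation determines the sensitivity interval.

We study the problem
$$\Pi_\Delta:\quad \max\{(c+\Delta c')x+hy \mid (A+\Delta A')x+Gy\le b+\Delta b',\ x\in\mathbb Z_+^n,\ y\in\mathbb R_+^{n'}\},$$
with rational data and $\Delta\in\mathbb R$. The direction $(A',b',c')$ is arbitrary. A rational optimal solution $(x^*,y^*)$ of $\Pi_0$ is part of the input. Let $\Omega$ be the set of $\Delta$ for which it is optimal to $\Pi_\Delta$, and define
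$$ub=\sup\{\beta\ge0\mid [0,\beta]\subseteq\Omega\},\qquad ub^e=\sup\{\beta\ge0\mid [0,\beta]\setminus\Omega\text{ has measure zero}\}.$$
Define $lb$ and $lb^e$ symmetrically. We call $lb,ub$ the endpoints of the *sensitivity interval* and $lb^e,ub^e$ those of the *essential sensitivity interval*. A *critical value* of $\Pi$ is a real root of a minor, not identically zero, of
$$\begin{pmatrix}A+\Delta A'&G\\ c+\Delta c'&h\end{pmatrix}.\tag{1}$$

**Example 1.** Maximize $x_3$ subject to $x_2\le\Delta x_1$, $2x_1\le\Delta x_2$, $x_3\le x_1$, $x_3\le1$ and $x\in\mathbb Z_+^3$. Take $x^*=0$. For $\Delta>0$, a better solution exists precisely when $[2/\Delta,\Delta]$ contains a rational number. Hence $ub=ub^e=\sqrt2$, and no finite set of competing solutions determines this bound. $\square$

Our main result, Theorem 2, states that the essential interval can always be computed exactly with polynomially many integer programming feasibility tests. The ordinary interval can be computed in the same way within any given closed range free of irrational critical values. In particular, one can always decide whether $ub>0$.

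The underlying result, Theorem 1, is of independent interest. It implies that a system of strict inequalities
$$(V+tU)x+v+tu>0,\qquad t\in\mathbb R,\ x\in\mathbb Z^n,$$
has a solution of polynomial encoding length whenever it is solvable. To our knowledge, even the decidability of such systems was unknown.

Section 2 reviews earlier work, and Section 3 introduces parametric systems. Section 4 bounds the size of their solutions. Section 5 computes the sensitivity intervals and shows that the restrictions are needed. Section 6 concludes.

## 2 Literature review

Several methods analyze changes to the constraint matrix. Dawande and Hooker [2000] derive permissible perturbations from a branching tree, and Deza, Badilla, and Dey [2026] also work with such trees. Crema [2002] gives a complete parametric analysis for 0–1 programs. Charitopoulos, Papageorgiou, and Dua [2018] use semi-algebraic methods. Derval, Ernst, Louveaux, and Miftari [2024] bound the optimal value when the matrix depends linearly on one parameter. Boveroux, Carvalho, Lodi, and Louveaux [2026] show that optimizing over that parameter is NP-hard even for linear programs.

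When the integer variables have explicit bounds, solutions of polynomial size come for free. Without bounds, the closest results concern an *integer* parameter. Bogart, Goodrick, and Woods [2017] prove decidability in that setting. Mansutti and Starchak [2025] prove that solvable systems have solutions of polynomial size. We use their theorem after showing that the denominator of a real parameter can be bounded. Our expansion in Subsection 4.2 adapts the base-$t$ expansions of Chen, Li, and Sam [2012] to a non-integer base.

Our systems are also quadratic systems of a special form. Integer programming with quadratic constraints is undecidable [Jeroslow, 1973], whereas a single quadratic inequality gives a problem in NP [Del Pia, Dey, and Molinaro, 2017]. Here there may be any number of quadratic rows, but every product involves the same real variable.

## 3 Parametric systems

**Definition 1.** A *system* $\Sigma$ consists of $U,V\in\mathbb Z^{m\times n}$, $u,v\in\mathbb Z^m$, and a label *weak* or *strict* for each row. Put
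$$M(t)=V+tU,\qquad s(t,x)=M(t)x+v+tu.$$
A *solution* is a pair $(t,x)\in\mathbb R\times\mathbb Z^n$ with $s_i\ge0$ in the weak rows and $s_i>0$ in the strict rows. The set of $t$ occurring in solutions is $\Phi=\Phi(\Sigma)$. A *critical value* is a real root of a minor of $M(t)$ that is not identically zero.

For fixed $x$, the admissible $t$ form an interval with rational or infinite endpoints. Thus the rational points are dense in $\Phi$.

Let $L$ be the encoding length of the input. An object is *short* if its encoding length is at most a fixed polynomial in $L$. Polynomials are encoded densely, and an algebraic number is short if its minimal polynomial is. We write $a\lesssim b$, or $a=O^*(b)$, if $|a|\le2^{\mathrm{poly}(L)}b$.

We consider two kinds of *ends*.

* For $t\to\infty$, put $T=t$. Here *near the end* means $t\ge2^{\mathrm{poly}(L)}$.
* For $t\downarrow\alpha$, with $\alpha$ short and algebraic, put $T=1/f(t)$. Here $f$ is the minimal polynomial of $\alpha$, signed to be positive just right of $\alpha$, and *near the end* means $0<t-\alpha\le2^{-\mathrm{poly}(L)}$.

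In both cases the polynomial is chosen sufficiently large. We denote by $\mathcal O$ the ring of functions in $\mathbb Q(t)$ with no pole at the end.

We use the following known facts.

**(F1)** Linear algebra over $\mathbb Q$, $\mathbb Z$ and $\mathbb Q(t)$ gives short results on short data. A short, feasible integer linear program has a short solution. If $W$ is short and $Wx=\beta$ has an integer solution, it has one with $x\lesssim1+|\beta|$ [Schrijver, 1986].

**(F2)** The standard root bounds [Basu, Pollack, and Roy, 2006] give three estimates:

* Distinct short algebraic numbers differ by $\gtrsim1$.
* A short polynomial with no root in a compact interval with short rational endpoints has absolute value $\gtrsim1$ there.
* If a short rational function $g\neq0$ has a pole of order $k\in\mathbb Z$ at an end, then near the end it has constant sign and $T^k\lesssim|g|\lesssim T^k$.

Consequently, a linear program with short data in $\mathbb Q(t)$ has the same feasible and optimal bases everywhere near an end. Its basic solutions are short rational functions.

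**(F3)** A short, feasible integer linear program with an additional constraint $\gcd(x_1,x_2)=1$ has a short solution [Défossez, Haase, Mansutti, and Pérez, 2024].

**(F4)** If a system has a solution with $t\in\mathbb Z$, it has a short solution with $t\in\mathbb Z$ [Mansutti and Starchak, 2025].

**(F5)** A full-dimensional convex set in $\mathbb R^n$ without integer points has width at most $\mathrm{poly}(n)$ in some nonzero integer direction [Kannan and Lovász, 1988].

Let $J$ be an interval without critical values. We call $\Sigma$ *reduced* on $J$ if, for each row $i$, there is a vector $\lambda(t)$ of signed minors with $\lambda M=0$, such that $\lambda\ge0$ and $\lambda_i>0$ on $J$. The empty minor equals one. Every solution with $t\in J$ then satisfies
$$\lambda_is_i\le\lambda s=\lambda(v+tu).\tag{2}$$

**Lemma 1.** *If $J$ contains no critical value, then $\Sigma$ has a reduced subsystem that is solvable for the same rational $t\in J$.*

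*Proof.* The signs of the minors determine the minimal dependent sets of rows and the signs in their dependencies. These are therefore constant on $J$. Keep the rows that occur in a nonnegative minimal dependency. For rational $t\in J$, Farkas' lemma gives an integer vector $z$ with $M_i(t)z=0$ in the kept rows and $M_i(t)z>0$ in all others. Adding a large multiple of $z$ turns a solution of the subsystem into one of $\Sigma$. $\square$

The next lemma is an integral version of the chain relations in Kronecker's theory of matrix pencils [Gantmacher, 1959].

**Lemma 2.** *Take a short list of vectors $z\in\mathbb Z[t]^n$ with $Mz=0$. Let $\Lambda$ be the group generated by their coefficient vectors, let $\mathcal L$ be its span, and put $\mathcal R=U\Lambda$.*

1. *For coprime $p$ and $q\ge1$, we have $M(p/q)\Lambda=q^{-1}\mathcal R$.*
2. *There is a short matrix $H(t)$, with entries of negative degree and columns in $\mathcal L\otimes\mathbb Q(t)$, such that $MHr=r$ for all $r\in\operatorname{span}\mathcal R$.*
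3. *Let the rows of $W$ be a short basis of $\mathcal L^\perp$. If $x\in\mathbb Z^n$ and $Wx\lesssim B$, where $B\ge1$, then $x\in\xi+\Lambda$ for an integer vector $\xi\lesssim B$.*

*Proof.* For $z=\sum_{j=0}^k\zeta_jt^j$, the equation $Mz=0$ reads $V\zeta_j=-U\zeta_{j-1}$, where $\zeta_{-1}=\zeta_{k+1}=0$. Thus $(qV+pU)\Lambda\subseteq\mathcal R$. Moreover,
$$(qV+pU)\sum_{i\le j}\zeta_ip^iq^{j-i}=p^{j+1}U\zeta_j,\qquad (qV+pU)\sum_{i>j}\zeta_ip^{i-j-1}q^{k-i}=-q^{k-j}U\zeta_j.$$
Bézout's identity now proves part 1. For part 2, use $M(t)\sum_{i\le j}\zeta_it^{i-j-1}=U\zeta_j$ on a basis chosen among the vectors $U\zeta_j$. For part 3, find an integer vector $\xi'\lesssim B$ with $W\xi'=Wx$, and reduce $x-\xi'\in\mathcal L$ modulo the short generators of $\Lambda$. $\square$

Fix an end and a vector $a\in\{0,\dots,n+1\}^m$. Let $\mathcal W(a)$ be the rational vector space of rows $\omega_0+t\omega_1$, with $\omega_0,\omega_1\in\mathbb Q^n$, that can be written as
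$$\sum_i\lambda_i(t)M_i(t)\quad\text{with}\quad T^{a_i}\lambda_i\in\mathcal O.\tag{3}$$
Let $W(a)$ be the subspace of its constant members.

**Lemma 3.** *The spaces $\mathcal W(a)$ and $W(a)$ have short bases with short multipliers $\lambda$. Further, let $\Gamma\ge2$ be a short integer, and let $(t,x)$ be a solution near the end of a system that is reduced there. Then there are a short integer $B\ge1$ and a vector $a$ such that*
$$s_i(t,x)\le BT^{a_i}\ \text{ for all }i,\qquad s_i(t,x)>\Gamma BT^{a_i-1}\ \text{ if }a_i\ge1.\tag{4}$$

*Proof.* See Appendix A. $\square$

The order in which constants are chosen matters. Factors hidden in "$\lesssim B$" and "$O^*(B)$" depend only on $\Sigma$, the end and $a$, and are bounded uniformly in $a$. We choose $\Gamma$ to dominate these factors. This bounds $B$, and we choose the neighborhood of the end last.

## 4 Varying a single real parameter

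We distinguish three cases: the parameter stays away from the critical values, it approaches infinity or a rational number, or it approaches an irrational algebraic number. Subsection 4.4 combines them.

### 4.1 The case of no critical values

**Proposition 1.** *Let $J$ be a compact interval with short rational endpoints and no critical value. If $\Phi\cap J\ne\emptyset$, then it contains a short rational number, and its infimum is a short rational number.*

*Proof.* By Lemma 1, assume that $\Sigma$ is reduced. By (2) and (F2), all slacks of a solution with $t\in J$ are $\lesssim1$.

Apply Lemma 2 to a short polynomial basis of $\ker M$. Each row $w$ of $W$ vanishes on $\ker M$. By Cramer's rule, $w=\mu(t)M(t)$ for a short $\mu$ whose denominator is a minor of $M$. Hence $Wx\lesssim1$, and $x\in\xi+\Lambda$ for a short integer vector $\xi$.

By Lemma 2, a fraction $p/q\in J$ in lowest terms has a solution in $\xi+\Lambda$ if and only if
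$$q(V\xi+v)+p(U\xi+u)+r$$
has the required signs for some $r\in\mathcal R$. Together with $q\ge1$ and $p/q\in J$, this is a short integer linear program $Y$, to which we add $\gcd(p,q)=1$. Fact (F3) gives the first claim.

There are finitely many short $\xi$, so it remains to find the infimum of $p/q$ over the coprime points of one $Y$. If $q$ is bounded on the linear relaxation, then $p$ and $q$ are short, and we are done.

Otherwise, let $\beta$ be the least ratio $p/q$ among recession directions with $q>0$. It is short and is attained by an integer direction $g$. For a coprime point of $Y$, put $\delta=|pg_q-qg_p|$. If $\delta=0$, then $p/q=\beta$. If $\delta>0$, adding multiples of $\delta g$ preserves coprimality, since any common divisor of the new pair divides $\delta$. In both cases the infimum is at most $\beta$.

If the infimum is below $\beta$, then (F3) gives a short coprime point with ratio $\beta'<\beta$. Adding the constraint $p\le\beta'q$ bounds $q$, which is the case already treated. $\square$

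### 4.2 The case of an infinite or rational limit

The substitution $t=\alpha\pm1/t'$, followed by clearing denominators, moves a rational limit $\alpha$ to infinity. We therefore consider $t\to\infty$.

The powers of $t$ need not be integers. We replace them by integers $\tau_j$ with $\tau_{j+1}\approx t\tau_j$. The rounding errors can be prescribed almost freely.

**Lemma 4.** *Let $q,\kappa,k\ge1$ be integers, let $r_0$ be coprime to $q$, and let $r_1,\dots,r_k\in\kappa\mathbb Z$. There are arbitrarily large $p$, coprime to $q$, for which*
$$\tau_0=1,\qquad q\tau_{j+1}-p\tau_j=r_j\quad(0\le j\le k)$$
*defines numbers $\tau_1,\dots,\tau_{k+1}\in\kappa\mathbb Z$.*

*Proof.* See Appendix A. $\square$

**Proposition 2.** *If $\Sigma$ has a solution near the end $t\to\infty$, then $\Phi$ contains arbitrarily large fractions with one fixed short denominator.*

*Proof.* Assume that $\Sigma$ is reduced, and let $(T,x)$ be a solution with $T=p/q$ in lowest terms. Take $B$ and $a$ from Lemma 3. Put $F=\{i\mid a_i=0\}$, and let $C$ contain the other rows. We will solve the rows in $F$ exactly and create a large margin in the rows in $C$.

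*Step 1: Directions that leave the rows in $F$ unchanged.* Let the rows of $M'=V'+tU'$ be a short basis of $\mathcal W(a)$, and let $\mathcal K=\ker M'$ over $\mathbb Q(t)$. The rows of $M_F$ belong to $\mathcal W(a)$. We can therefore apply Lemma 2 to $M_F$ and a short polynomial basis of $\mathcal K$. This gives $\Lambda,\mathcal L,\mathcal R,H$ and $W$. We need two properties.

(a) *$\mathcal K$ has a basis of vectors $z\in\mathbb Z[t]^n$ with $\deg M_iz\le a_i-1$ for all $i$.*

Put $\tilde M=\operatorname{diag}(t^{-a_i})M$. By column reduction [Kailath, 1980, Section 6.3], there is $P\in GL_n(\mathbb Q[t])$ such that the nonzero columns of $\tilde MP$ have linearly independent leading coefficient vectors. Divide each such column by $t^{d_j}$, where $d_j$ is its degree. The resulting matrix has a left inverse over $\mathcal O$.

Hence, if $d_j\ge0$, row $j$ of $P^{-1}$ has the form (3). It is polynomial, so it has degree at most one and belongs to $\mathcal W(a)$. Thus $\mathcal K$ lies in the span of the remaining columns $z$ of $P$, which satisfy $\deg\tilde Mz<0$. Conversely, for such a column and any $\omega\in\mathcal W(a)$, the polynomial $\omega z$ has negative degree and vanishes. Scaling these columns proves (a).

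(b) *If $z\in\mathcal L\otimes\mathbb Q(t)$ and $M_Fz=0$, then $z\in\mathcal K$.*

For $\omega=\lambda M\in\mathcal W(a)$, the row $\omega-\sum_{i\in F}\lambda_i(\infty)M_i$ is constant. It vanishes on $\mathcal K$ and hence on $\mathcal L$. So $\omega z=0$.

*Step 2: Expanding the solution.* Let $\kappa$ be a short positive integer, specified below, and put
$$k=n+1,\qquad \tau_0=1,\qquad \tau_{j+1}=\kappa\lceil T\tau_j/\kappa\rceil,\qquad e_j=\tau_{j+1}-T\tau_j\in[0,\kappa).$$
By (3) and (4), there is a short rational vector $u'$, independent of $B$, such that
$$\sigma:=M'(T)x+Tu'\lesssim B.$$

Let $w$ be a row of $W$. It vanishes on $\mathcal K$, so $w=\mu M'$ for a short $\mu$ of degree at most $n$. Write $\mu=\mu^-+\sum_{j=0}^n\mu_jt^j$ with $\deg\mu^-<0$. Comparing coefficients gives
$$\mu_nU'=0,\qquad \mu_jV'=-\mu_{j-1}U'\quad(1\le j\le n),\qquad w=\mu_0V'+\mu^-M'.$$
Put $X_j=\mu_j(U'x+u')$ for $0\le j\le n$, and $X_{-1}=-wx$. We have $\mu_j\sigma=\mu_jV'x+TX_j$ and $\mu^-(T)M'(T)x\lesssim B$. It follows that
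$$X_n=O^*(1),\qquad X_{j-1}=TX_j+O^*(B)\quad(0\le j\le n).$$

Multiply all $X_j$ by a short common denominator. If $X_j=\sum_i\eta_i\tau_i$ with integers $\eta_i\lesssim B$, then $X_{j-1}-\sum_i\eta_i\tau_{i+1}$ is an integer $\lesssim B$. Each step enlarges the bound by a short factor only. After $n+1$ steps, $X_{-1}$ has an expansion of this form.

Do this for every row of $W$ and apply a short right inverse of $W$. We obtain $x\in\sum_{j=0}^k\xi_j\tau_j+\mathcal L$, where $\xi_j\lesssim B$. The $\xi_j$ have a short common denominator $\kappa_1$ that is independent of $\kappa$ and $B$.

Now fix $\kappa$ as $\kappa_1$ times the index of $\mathcal R$ in $\mathbb Z^F\cap\operatorname{span}\mathcal R$. Then $\xi_j\tau_j$ is integral for $j\ge1$. By part 3 of Lemma 2, we may replace $\xi_0$ by an integer vector $\lesssim B$ so that
$$x\in\bar x+\Lambda,\qquad \bar x=\sum_{j=0}^k\xi_j\tau_j.$$

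Write $s(t,\sum_j\xi_jt^j)=\sum_{j=0}^{k+1}S_jt^j$. Put $g_0=U\xi_0+u$, and $g_j=U\xi_j$ for $j\ge1$. Since $T\tau_j=\tau_{j+1}-e_j$,
$$s(T,\bar x)=\sum_{j=0}^{k+1}S_j\tau_j-\sum_{j=0}^ke_jg_j.\tag{5}$$
With the $\xi_j$ fixed, this identity holds for any parameter value and any sequence starting with $\tau_0=1$.

*Step 3: The rows in $F$.* Modulo $\operatorname{span}\mathcal R$, the vector $s_F(T,\bar x)$ equals $s_F(T,x)\lesssim B$. The $S_j$ are short, $\tau_{j+1}\ge T\tau_j$, and $T$ is large. Hence (5) forces $S_{j,F}\in\operatorname{span}\mathcal R$ for $j\ge1$, and so $\kappa S_{j,F}\in\mathcal R$.

Put $r_j=qe_j$. By (5) and Lemma 2, the vector $q\,s_F(T,x)$ equals
$$qS_{0,F}-\sum_{j=0}^kr_jg_{j,F}+r,\tag{6}$$
where
$$q\ge1,\qquad\gcd(q,r_0)=1,\qquad r_1,\dots,r_k\in\kappa\mathbb Z,\qquad r\in\mathcal R.\tag{7}$$

Regard $q,r_0,\dots,r_k,r$ as unknowns. By (F3), there is a short solution $(q',r_0',\dots,r_k',r')$ of (7) for which (6) has the signs required in $F$. Lemma 4 gives arbitrarily large $T'=p'/q'$ and sequences $\tau'$ with the fixed errors $e_j'=r_j'/q'$.

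Put $\bar x'=\sum_j\xi_j\tau_j'$, an integer vector. By (5) and Lemma 2, some $x'\in\bar x'+\Lambda$ has $q's_F(T',x')$ equal to the new value of (6). Thus $x'$ satisfies the rows in $F$, with slacks independent of $T'$.

*Step 4: The rows in $C$.* Assume $C\ne\emptyset$. Let $\mathcal K(T')$ be the real span of the basis of $\mathcal K$ evaluated at $T'$. Consider the margin
$$\theta(T')=\sup\{\theta\mid s_i(T',x'+z)\ge\theta\,(T')^{a_i-1}\text{ for }i\in C,\ z\in\mathcal K(T')\}.$$
We show that $\theta(T')\to\infty$. By duality, it is the minimum of $\lambda_Cs_C(T',x')$ over the vertices of
$$\Big\{\lambda_C\ge0\ \Big|\ \sum_{i\in C}\lambda_it^{a_i-1}=1,\ \lambda_CM_C\mathcal K=0\Big\}$$
at $t=T'$. It is infinite if this set is empty. Near the end, the vertices are finitely many short rational functions of degree at most zero, independent of $B$.

Fix a vertex and extend it by $\lambda_F=-\lambda_CM_CH$, which also has degree at most zero. For $z\in\mathcal L$, property (b) gives $z-HM_Fz\in\mathcal K$. Hence $\lambda M$ vanishes on $\mathcal L$. By (4),
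$$\lambda(T)s(T,\bar x)=\lambda(T)s(T,x)\ge\Gamma B-O^*(B).$$

Expand $\lambda$ in powers of $1/t$ up to order $k+1$. We have $T^{-l}\tau_j=\tau_{j-l}+O^*(1)$ for $l\le j$, and $T^{-l}\tau_j=O^*(1)$ for $l>j$. Thus (5) gives
$$\lambda(T)s(T,\bar x)=\sum_{j\ge1}\gamma_j\tau_j+O^*(B),\tag{8}$$
where $\gamma_j$ is the coefficient of $t^j$ in the expansion of $\lambda(t)\sum_iS_it^i$. Our choice of $\Gamma$ makes the sum in (8) positive. The $\gamma_j$ are short and $T$ is large, so the last nonzero $\gamma_j$ is positive.

The coefficients $\gamma_j$ do not involve the errors $e_j$. The same computation for the new data therefore gives
$$\lambda_C(T')s_C(T',x')=\sum_{j\ge1}\gamma_j\tau_j'+O(1)\qquad(T'\to\infty).$$
Since $\tau_j'\sim(T')^j$, this tends to infinity. Hence so does $\theta(T')$.

Finally, evaluate the basis in (a) at $T'$ and multiply it by a fixed power of $q'$. For large $T'$, this gives integer vectors spanning $\mathcal K(T')$. Rounding $z$ to an integer combination of them leaves $s_F$ unchanged and changes $s_i$, $i\in C$, by $O((T')^{a_i-1})$. For large $T'$ the margin exceeds this error, and we obtain a solution. $\square$

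### 4.3 The case of an irrational limit

Near an irrational limit, the conjugates of the limit prevent a thin system of strict inequalities from having integer solutions. This yields an all-or-nothing statement.

**Proposition 3.** *Let all rows be strict, and let $\alpha$ be a short irrational real algebraic number. If $\Sigma$ has a solution near the end $t\downarrow\alpha$, then it has one for every rational $t$ near that end.*

*Proof.* Assume that $\Sigma$ is reduced and has at least one row. Let $(t_0,x)$ be the given solution, let $T_0$ be the value of $T$ at $t_0$, and put $\varepsilon=t_0-\alpha$. Take $B$ and $a$ from Lemma 3, and put $E=W(a)^\perp$. By (3) and (4), $wx\lesssim B$ for each basis vector $w$ of $W(a)$. Hence $x\in\xi+E$ for an integer vector $\xi\lesssim B$.

*Step 1: A uniform margin.* Near the end,
$$\theta(t)=\max\{\theta\le1\mid s_i(t,\xi+z)\ge\theta\text{ for all }i,\ z\in E\}$$
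is a short rational function. It is positive at $t_0$, and hence everywhere near the end. We claim that $\theta(\alpha)>0$, which gives $\theta(t)\gtrsim1$.

Suppose that $\theta(\alpha)=0$. Duality gives a short $\lambda(t)\ge0$ with $\sum_i\lambda_i=1$ and $\lambda(t)s(t,x)=\theta(t)$ identically in $t$. It has no pole at $\alpha$. Evaluating at $t_0$ shows that
$$s_i(t_0,x)\lesssim\varepsilon\quad\text{whenever }\lambda_i(\alpha)\ne0.$$

Let $\alpha'$ be any conjugate of $\alpha$, including $\alpha$ itself. Then $\lambda(\alpha')$ has the same support as $\lambda(\alpha)$, and $\lambda(\alpha')s(\alpha',x)=0$. With $\rho(t)=\lambda(t)(Ux+u)$, we obtain
$$(t_0-\alpha')\rho(\alpha')=\lambda(\alpha')s(t_0,x)\lesssim\varepsilon.\tag{9}$$
So $\rho(\alpha)\lesssim1$, and $\rho(\alpha')\lesssim\varepsilon$ for $\alpha'\neq\alpha$. At least one such $\alpha'$ exists, so the field norm of $\rho(\alpha)$ is $\lesssim\varepsilon$.

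All slacks are positive, so (9) also shows that $\rho(\alpha)\ne0$. Since $Ux+u$ is integral, a short integer multiple of $\rho(\alpha)$ is an algebraic integer. The norm of $\rho(\alpha)$ therefore has absolute value $\gtrsim1$. This is a contradiction near the end.

*Step 2: A large margin where $a_i\ge1$.* For such a row, let
$$h_i(t)=\max\{M_i(t)z\mid z\in E,\ M(t)z\ge-\mathbf 1\}.$$
This is finite because $\Sigma$ is reduced. It is a short rational function independent of $B$ and $\Gamma$.

Choose a short integer $Q$, also independent of $B$ and $\Gamma$, with $|s_j(t_0,\xi)|\le QB$ for all $j$. The vector $z=(x-\xi)/(QB)$ is feasible at $t_0$, and (4) gives
$$h_i(t_0)\ge(\Gamma/Q-1)\,T_0^{a_i-1}.$$
By (F2) and the choice of $\Gamma$, the function $h_i$ has a pole of order at least $a_i$.

Add $\theta(t)/(2m)$ times a maximizer for each $h_i$ to a point attaining $\theta(t)$. For every $t$ near the end, this gives a real point $\hat x\in\xi+E$ with $s_i(t,\hat x)\ge2\eta T^{a_i}$ for all $i$, where $\eta\gtrsim1$. Put
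$$Z=\{z\mid |M_i(t)z|\le T^{a_i}\text{ for all }i\}.$$
Every point of $\hat x+\eta(Z\cap E)$ satisfies all rows strictly.

*Step 3: Finding an integer point.* We apply (F5) in the affine lattice $\xi+(E\cap\mathbb Z^n)$. The case $E=0$ is immediate. Otherwise, $\eta(Z\cap E)$ contains a ball in $E$ of radius $\gtrsim1$. Its width thus exceeds the bound in (F5), except possibly in directions represented by short integer vectors $w\notin W(a)$.

For such a $w$, duality gives
$$\max_{z\in Z}wz=\min\Big\{\sum_i|\lambda_i|T^{a_i}\ \Big|\ \lambda M=w\Big\}.$$
Near the end, this is either infinite or attained by a short rational $\lambda(t)$. Since $w\notin W(a)$, some $T^{a_i}\lambda_i$ has a pole. So the maximum is $\gtrsim T$.

By (3), each $z\in Z$ lies within distance $\lesssim1$ of $E$. Its projection onto $E$ therefore belongs to a short multiple of $Z\cap E$. Near the end, the width of $\eta(Z\cap E)$ in direction $w$ is thus $\gtrsim T$, and exceeds the bound in (F5). The required integer point exists. $\square$

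### 4.4 Combining the cases

**Theorem 1.** *Let $J$ be a closed interval with short rational or infinite endpoints. Assume that either*

1. *all rows of $\Sigma$ are strict, or*
2. *$J$ contains no irrational critical value of $\Sigma$.*

*If $\Phi\cap J\ne\emptyset$, then $\Sigma$ has a short solution $(t,x)$ with $t\in J\cap\mathbb Q$. Moreover, $\inf(\Phi\cap J)$ is $-\infty$, a short rational number, or a critical value in $J$.*

*Proof.* The critical values and the finite endpoints of $J$ are short. They divide $J$ into finitely many points and open intervals. Since the rationals are dense in $\Phi\cap J$, it suffices to treat one such open interval $(\alpha,\alpha')$ that meets $\Phi$.

Suppose that $\Phi$ has a point near one of its ends. If that end is rational or infinite, move it to $+\infty$ and apply Proposition 2. Then apply (F4), with the numerator as the integer parameter and a short lower bound on it. If the end is irrational, we are in case 1 and apply Proposition 3, after a reflection if necessary. Either way, $\Phi\cap(\alpha,\alpha')$ accumulates at that end and contains a short rational number.

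If $\Phi$ has no point near either end, Proposition 1 gives a short rational number in $\Phi\cap(\alpha,\alpha')$. In every case we have found such a number $\beta$, and (F1) supplies a short $x$.

If $\Phi$ has a point near the left end, the infimum is $\alpha$. Otherwise, apply Proposition 1 to the interval between a short rational number near $\alpha$ and $\beta$. $\square$

**Corollary 1.** *Deciding whether a system with only strict rows has a solution $(t,x)\in\mathbb R\times\mathbb Z^n$ is NP-complete.*

*Proof.* Theorem 1 gives membership in NP. The case $U=0$, $u=0$ is ordinary integer programming feasibility. $\square$

## 5 Simultaneous variations of the matrix, right-hand side and objective

### 5.1 Computing the sensitivity intervals

We state the result for the upper endpoints. Reversing the direction gives the lower ones. An algebraic number is output as its minimal polynomial together with an isolating interval.

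**Theorem 2.** *Consider $\Pi_\Delta$, in which the continuous columns $G$ and $h$ are fixed.*

1. *The bound $ub^e$ is infinite or a short algebraic number. It can be computed in polynomial time with an oracle for integer programming feasibility. Every irrational $\Delta\in[0,ub^e)$ belongs to $\Omega$.*
2. *Let $\beta>0$ be rational or infinite and part of the input. If $[0,\beta]$ contains no irrational critical value of $\Pi$, then $\min(ub,\beta)$ is infinite or a short rational number, and it can be computed in the same way.*
3. *The bound $ub$ is always infinite, rational, or a critical value of $\Pi$.*

*Proof.* The point $(x^*,y^*)$ is feasible on a closed interval with short rational or infinite endpoints. Let $\beta^*$ be its upper endpoint. Let $\Psi$ be the set of $\Delta\ge0$ for which some feasible point has a larger objective value than $(x^*,y^*)$. Then $ub=\min(\beta^*,\inf\Psi)$.

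We first eliminate $y$. For fixed $(\Delta,x)$, maximize $\theta$ subject to $y\ge0$, $0\le\theta\le1$ and
$$Gy\le b+\Delta b'-(A+\Delta A')x,\qquad \theta\le(c+\Delta c')(x-x^*)+h(y-y^*).$$
A better point exists for this $x$ precisely when some vertex has $\theta>0$. The coefficient matrix of $(y,\theta)$ is constant. For each basis, substitute the basic solution into the constraints, and add $x\ge0$ and $\theta>0$. After clearing denominators, this is a short system in the sense of Definition 1.

The set $\Psi$ is the union of the sets $\Phi\cap[0,\infty)$ over these finitely many systems. By the Schur complement formula, their nonconstant minors are constant multiples of minors of (1). Their critical values are therefore critical values of $\Pi$.

For part 2, Theorem 1 shows that $\min(ub,\beta)$ is infinite or a short rational number. It also shows that, for rational $\gamma\le\beta$, the question whether $\Psi$ meets $[0,\gamma]$ has a certificate of polynomial length: a basis and a solution. By NP-completeness, one oracle call answers this question. One call with a sufficiently large short $\gamma$ detects an infinite bound. Binary search and continued fractions find a finite one.

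For part 3, suppose that $ub$ is finite, irrational and not critical. Then it is the infimum of $\Phi\cap[0,\infty)$ for one of the systems. Enclose it in a small interval with rational endpoints and no critical value, and count these endpoints as input. Proposition 1 shows that $ub$ is rational, a contradiction.

For part 1, note that if $s_i(t,x)=0$ at an irrational $t$, then $V_ix+v_i=U_ix+u_i=0$. For each system and each subset of its rows, impose these two equations on the subset and make all other rows strict. Parametrize the integer solutions of the equations, if there are any, using (F1). This gives finitely many short systems with only strict rows.

Let $\Psi^\circ$ be the union of their parameter sets within $[0,\infty)$. It is relatively open, is contained in $\Psi$, and contains every irrational point of $\Psi$. Therefore $ub^e=\min(\beta^*,\inf\Psi^\circ)$, and every irrational point of $[0,ub^e)$ lies in $\Omega$.

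By case 1 of Theorem 1, $ub^e$ is infinite or short and algebraic, and the question whether $\Psi^\circ$ meets $[0,\gamma]$ is in NP. Binary search gives polynomially many digits of $ub^e$. Given bounds on its degree and height, these digits determine its minimal polynomial in polynomial time [Kannan, Lenstra, and Lovász, 1988]. $\square$

**Corollary 2.** *With the same oracle, one can decide in polynomial time whether $ub>0$. If so, then $ub\ge2^{-\mathrm{poly}(L)}$. If the matrix formed by $A'$ and $c'$ has rank at most one, then $ub$ itself can be computed in this way, for any $b'$.*

*Proof.* By (F2), some short $\beta>0$ lies below all positive critical values. Apply part 2 of Theorem 2. In the rank-one case all minors of (1) are affine in $\Delta$, so we may take $\beta=\infty$. $\square$

### 5.2 Limits of the analysis

Let $D=5^{2j+1}$. The least positive solution of $Dq^2-p^2=1$ satisfies $p+q\sqrt D=(2+\sqrt5)^{5^j}$ [Lagarias, 1980]. Its encoding length is exponential in that of $D$. Del Pia et al. [2017] use this equation for a similar purpose.

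**Example 2.** Maximize $x_3$ over $x\in\mathbb Z_+^4$ subject to
$$x_1=\Delta x_0,\qquad x_2=\Delta x_1,\qquad Dx_0-x_2=x_3,\qquad x_3\le1.$$
The point $x^*=0$ is optimal at $\Delta=0$. A better solution has $x_3=1$ and $x_0\ge1$. Then $\Delta=p/q$ in lowest terms, and $(x_0,x_2)=(kq^2,kp^2)$ for an integer $k$ with $k(Dq^2-p^2)=1$. Thus $ub=p/q$ for the least solution above, while $ub^e=\infty$.

The bound $ub$ has exponential encoding length. The condition on critical values in part 2 of Theorem 2 therefore cannot be removed. $\square$

**Example 3.** Add a continuous variable with $y=\Delta x_3$, and replace the first two equations of Example 2 by
$$|\Delta x_0-x_1|,\ |\Delta x_1-x_2|\le\frac{Dx_3-\Delta y}{2D^2}.$$
Now one continuous column depends on $\Delta$. The origin is still optimal at $\Delta=0$.

Consider a better solution with $\Delta\geq0$. Put $\varepsilon=D-\Delta^2\ge0$, $\sigma_1=\Delta x_0-x_1$ and $\sigma_2=\Delta x_1-x_2$. From $\Delta\sigma_1+\sigma_2=1-\varepsilon x_0$ we get $\varepsilon x_0\le2$. Also $x_1\le Dx_0$, so
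$$|x_0x_2-x_1^2|=|x_1\sigma_1-x_0\sigma_2|\le(D+1)/D^2<1.$$
Hence $x_0(Dx_0-1)$ is a square. Its two factors are coprime, so they are squares and give a solution of the Pell equation. Conversely, the least solution $(p,q)$ gives a better point on a whole neighborhood of $p/q$.

It follows that $0<D-(ub^e)^2\le2/q^2$. By (F2), $ub^e$ is not a short algebraic number. Part 1 of Theorem 2 therefore fails if a single continuous column may change. $\square$

## 6 Conclusions

We have determined the essential sensitivity interval of a MILP for any one-parameter affine change to its right-hand side and integer columns. The computation uses polynomially many integer programming feasibility tests and needs no bounds on the variables. Within ranges free of irrational critical values, it also gives the ordinary sensitivity interval. The tests come from a general NP reduction, and we make no claim about practical running times.

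Whether $ub$ is computable in all cases remains open, and appears to require new number theory. For example, the constraints $x_0\ge1$, $x_i=\Delta x_{i-1}$ for $i=1,2,3$, and $|\Delta x_3-Dx_0|\le1$ are solvable precisely at the fractions $\Delta=p/q$ with $|p^4-Dq^4|\le q$. Roth's theorem shows that there are finitely many such fractions, but gives no way of finding them. By Theorem 2, any obstruction of this kind is confined to rational parameter values.

## Appendix A Proofs of Lemma 3 and Lemma 4

*Proof of Lemma 3.* Put $\tilde M=\operatorname{diag}(T^{-a_i})M$. Among its nonsingular submatrices of largest order, choose one whose determinant has the highest pole order. By Cramer's rule, the corresponding rows form a basis of the $\mathcal O$-span of the rows of $\tilde M$.

A row $\omega_0+t\omega_1$ therefore belongs to $\mathcal W(a)$ precisely when it lies in the row space and its coefficients in this basis belong to $\mathcal O$. Each coefficient is a polynomial depending linearly on $(\omega_0,\omega_1)$, divided by a fixed short polynomial. At infinity, membership in $\mathcal O$ means that certain leading coefficients of the numerator vanish. At $\alpha$, it means that the numerator is divisible by a given power of $f$. All these conditions are short linear equations. The first claim follows from (F1).

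By (2) and (F2), there is a short integer $B_0$ with $s_i\le B_0T^{n+1}$ for all $i$. Consider the $m(n+2)$ ratios $s_i/T^l$ with $0\le l\le n+1$. The intervals $(B,\Gamma B]$, for $B=B_0\Gamma^j$ and $0\le j\le m(n+2)$, are disjoint. One of them contains none of the ratios. For that $B$, let $a_i$ be the least $l\ge0$ with $s_i\le BT^l$. Then (4) holds. $\square$

*Proof of Lemma 4.* For an integer $Y$, put $\tau_1=\kappa Y$ and $p=\kappa qY-r_0$. Then $\gcd(p,q)=1$, and the recurrence gives
$$q^k\,\frac{\tau_{k+1}}{\kappa}=p^kY+\sum_{j=1}^k\frac{r_j}{\kappa}\,p^{k-j}q^{j-1}.$$
The right-hand side is an integer polynomial in $Y$. Modulo $q$, it equals $(-r_0)^kY$ plus a constant, and $r_0$ is a unit. By Hensel's lemma and the Chinese remainder theorem, it has a root modulo $q^k$.

For all large $Y$ in that residue class, $\tau_{k+1}/\kappa$ is an integer. For $1\le j\le k$, the forward recurrence shows that the denominator of $\tau_j/\kappa$ divides a power of $q$. The backward recurrence shows that it divides a power of $p$. Hence $\tau_j\in\kappa\mathbb Z$. $\square$
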